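\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}

\title{A Note on Recovery with Tight Frames\\ without Sparse Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baker proved that $\ell_1$-analysis minimization with a tight frame is stable when the Dictionary-Restricted Isometry Property (D-RIP) holds with $\delta_{2k}<\frac23$. This note gives a short, self-contained proof. It estimates one inner product and ends in a linear inequality, with no decomposition of the tail of the error into sparse vectors. The same argument covers the known optimal range $\delta_{2k}<1/\sqrt2$.
\end{abstract}

Suppose that a signal $\beta\in\R^p$ is observed through a matrix $\Phi\in\R^{n\times p}$ as
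\[
y=\Phi\beta+z,\qquad \|z\|_2\le\varepsilon .
\]
A vector is \emph{$k$-sparse} if at most $k$ of its entries are nonzero. When $\beta$ is close to such a vector, $\ell_1$-minimization recovers it stably under the \emph{restricted isometry property} (RIP) of Cand\`es and Tao \cite{CT}, which is the case $D=I$ of Definition~\ref{def:drip} below. Cai and Zhang \cite{CZ} showed that $\delta_{2k}<1/\sqrt2$ suffices. By examples of Davies and Gribonval \cite{DG}, no larger constant works for all $k$.

Cand\`es, Eldar, Needell, and Randall \cite{CENR} carried the theory from bases to tight frames. Let $D\in\R^{p\times d}$ be a tight frame, normalized as in \cite{Baker,CENR} by $DD^*=I$. Thus $\|D^*x\|_2=\|x\|_2$ for $x\in\R^p$, and $\|Dc\|_2\le\|c\|_2$ for $c\in\R^d$. The signal is estimated by
\begin{equation}\label{eq:min}
\hat\beta\in\operatorname*{argmin}_{\gamma\in\R^p}\big\{\|D^*\gamma\|_1:\ \|y-\Phi\gamma\|_2\le\varepsilon\big\},
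\end{equation}
and the role of the RIP is played by the following condition from \cite{CENR}.

\begin{definition}\label{def:drip}
The matrix $\Phi$ has the D-RIP of order $s$ with constant $\delta_s$ if every $s$-sparse $c\in\R^d$ satisfies
\[
(1-\delta_s)\|Dc\|_2^2\le\|\Phi Dc\|_2^2\le(1+\delta_s)\|Dc\|_2^2 .
\]
\end{definition}

Stability of (\ref{eq:min}) was proved for $\delta_{2k}<0.08$ in \cite{CENR} and for $\delta_{2k}<\frac23$ by Baker \cite{Baker}. Zhang and Li \cite{ZL} reached $\delta_{2k}<1/\sqrt2$; we quote their result from the account in \cite{HWZW}. So the theorem below is known, and our contribution is its proof. It contains Baker's theorem because $\frac23<1/\sqrt2$.

\begin{theorem}\label{thm:main}
Let $DD^*=I$ and $1\le k\le d$, and let $\Phi$ have the D-RIP with $\delta=\delta_{2k}<1/\sqrt2$. Then every minimizer $\hat\beta$ in (\ref{eq:min}) obeys
\[
\|\beta-\hat\beta\|_2\le C_0\,\varepsilon+C_1\frac{\|D^*\beta-(D^*\beta)_{\max(k)}\|_1}{\sqrt k},
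\]
where $(D^*\beta)_{\max(k)}$ retains only $k$ entries of $D^*\beta$ of largest magnitude, and
\[
C_0=\frac{2\sqrt{2(1+\delta)}}{1-\sqrt2\,\delta},\qquad C_1=\frac{2\sqrt2}{1-\sqrt2\,\delta}.
\]
\end{theorem}

Two remarks precede the proof. First, the normalization loses nothing. If $DD^*=aI$, apply the theorem to $D/\sqrt a$. The minimizers and $\delta_{2k}$ are unchanged, and $C_1$ is divided by $\sqrt a$.

Second, we explain what is simpler here. The proofs in \cite{Baker,CZ,HWZW} write the tail of the error as a convex combination of sparse vectors, using a lemma that Cai and Zhang \cite{CZ} and Xu and Xu \cite{XX} prove by an inductive construction. They then apply the isometry bounds to suitably weighted sums of the head and each piece, average the results through an identity between squared norms, and solve a quadratic inequality. The decomposition is still used in recent work on sharp thresholds \cite{RYZ}. None of these steps occurs below. We apply the matrix $D^*(I-\Phi^*\Phi)D$ to the head and select the $k$ largest entries of the \emph{image} outside the head. The D-RIP is then needed on just one set of at most $2k$ indices.

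The only tool is the following elementary inequality. For an index set $S$, we write $u_S$ for the vector that equals $u$ on $S$ and vanishes on the complement $S^C$. Ties between entries are broken arbitrarily.

\begin{lemma}\label{lem:top}
Let $u,w\in\R^d$ with $\|w\|_1\le r\sqrt k$ and $\|w\|_\infty\le r/\sqrt k$. If $S$ indexes $k$ entries of $u$ of largest magnitude, then $\langle u,w\rangle\le r\|u_S\|_2$.
\end{lemma}

\begin{proof}
Put $\tau=\min_{i\in S}|u_i|$. Since $|u_i|\le\tau$ outside $S$,
\[
\langle u,w\rangle\le\tau\|w\|_1+\|w\|_\infty\sum_{i\in S}(|u_i|-\tau)
\le\frac r{\sqrt k}\|u_S\|_1\le r\|u_S\|_2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h=\hat\beta-\beta$ and $v=D^*h$, so that $Dv=h$. Both $\beta$ and $\hat\beta$ are feasible in (\ref{eq:min}), so $\|\Phi h\|_2\le2\varepsilon$. Let $T$ and $\Omega$ index $k$ entries of largest magnitude of $v$ and of $D^*\beta$, respectively, and set
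\[
\sigma=\|(D^*\beta)_{\Omega^C}\|_1,\qquad r=\|v_T\|_2+\frac{2\sigma}{\sqrt k}.
\]
We may assume $v_T\ne0$, since otherwise $h=0$.

Minimality of $\hat\beta$ and the triangle inequality give the usual cone constraint:
\[
0\ge\|D^*\beta+v\|_1-\|D^*\beta\|_1\ge\|v_{\Omega^C}\|_1-\|v_\Omega\|_1-2\sigma
\ge\|v_{T^C}\|_1-\|v_T\|_1-2\sigma .
\]
By this, the bound $\|v_T\|_1\le\sqrt k\|v_T\|_2$, and the choice of $T$,
\begin{equation}\label{eq:tail}
\|v_{T^C}\|_1\le r\sqrt k,\qquad \|v_{T^C}\|_\infty\le r/\sqrt k .
\end{equation}
Hence $\|v_{T^C}\|_2^2\le\|v_{T^C}\|_1\|v_{T^C}\|_\infty\le r^2$, and
\begin{equation}\label{eq:h}
\|h\|_2^2=\|v\|_2^2\le\|v_T\|_2^2+r^2\le2r^2 .
\end{equation}

To bound $r$, put
\[
G=D^*(I-\Phi^*\Phi)D,\qquad u=Gv_T .
\]
For $2k$-sparse $c$, the D-RIP says that $|\langle Gc,c\rangle|\le\delta\|Dc\|_2^2\le\delta\|c\|_2^2$. As $G$ is symmetric, its principal submatrices of order at most $2k$ therefore have operator norm at most $\delta$. Let $S$ index $k$ entries of largest magnitude of $u_{T^C}\in\R^d$. The submatrix on $T\cup S$ maps $v_T$ to $u_{T\cup S}$, so $\|u_{T\cup S}\|_2\le\delta\|v_T\|_2$. Now use Cauchy--Schwarz on $T$, and apply Lemma~\ref{lem:top} to $u_{T^C}$ and $v_{T^C}$, as (\ref{eq:tail}) permits:
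\[
\langle u,v\rangle\le r\|u_T\|_2+r\|u_{S\setminus T}\|_2
\le\sqrt2\,r\|u_{T\cup S}\|_2\le\sqrt2\,\delta r\|v_T\|_2 .
\]
Since $Dv=h$ and $\|\Phi Dv_T\|_2\le\sqrt{1+\delta}\,\|v_T\|_2$, it follows that
\begin{equation}\label{eq:head}
\begin{split}
\|v_T\|_2^2=\langle Dv_T,h\rangle&=\langle u,v\rangle+\langle\Phi Dv_T,\Phi h\rangle\\
&\le\big(\sqrt2\,\delta r+2\sqrt{1+\delta}\,\varepsilon\big)\|v_T\|_2 .
\end{split}
\end{equation}
Dividing by $\|v_T\|_2$ and adding $2\sigma/\sqrt k$ to both sides, we obtain
\[
(1-\sqrt2\,\delta)\,r\le2\sqrt{1+\delta}\,\varepsilon+\frac{2\sigma}{\sqrt k}.
\]
This proves the theorem, because $\|h\|_2\le\sqrt2\,r$ by (\ref{eq:h}).
\end{proof}

The value of $C_1$ was chosen for brevity. The first inequality in (\ref{eq:h}) also gives $\|h\|_2\le\sqrt2\|v_T\|_2+2\sigma/\sqrt k$. Solving (\ref{eq:head}) for $\|v_T\|_2$ then yields the theorem with the same $C_0$ and with $C_1=2+4\delta/(1-\sqrt2\,\delta)$. For $\delta<\frac23$, neither of these constants exceeds its counterpart in the proof in \cite{Baker}.

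\section*{Acknowledgement}
Several ingredients are borrowed. The cone constraint and the bound on $\Phi h$ are standard \cite{CENR}, and the choice of $T$ and the pairing $\langle\Phi Dv_T,\Phi h\rangle$ follow \cite{Baker,CZ}. Reading the RIP as an operator norm bound on submatrices of $I-\Phi^*\Phi$ is customary in the analysis of thresholding algorithms \cite[Chapter~6]{FR}. The bound on $\langle Gc,c\rangle$ is equivalent to \cite[(2.1)]{HWZW}, where it is written with a complementary frame. Lemma~\ref{lem:top} is the classical fractional knapsack estimate followed by Cauchy--Schwarz. It is a dual counterpart of the decomposition lemma of \cite{CZ,XX}, the duality being that of the $k$-support norm \cite{AFS}. What this note adds is the observation that applying the estimate to the single vector $Gv_T$ makes the decomposition, the averaging, and the quadratic inequality unnecessary.

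\end{document}
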